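# Regression derivatives from biased data: exact local minimax $\mathbb L^p$ risks in the regular zone and a smoothness threshold for the design density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the $m$th derivative of a regression function from biased data under the $\mathbb L^p$ risk, $1\le p<\infty$. The known weight and the unknown design density $h$ are bounded above and away from zero, the response has a bounded conditional moment of order greater than two, and boundary conditions hold if $m\ge1$. Let $s_1$ and $s_2$ be the Besov smoothness indices of the derivative and of $h$. In the regular zone of Besov parameters, we determine the exact asymptotic minimax risk on shrinking neighbourhoods of a nondegenerate density interior to the model. Its rate does not depend on $s_2$. Its constant, given by a variational formula, has three regimes according as $s_2$ is below, equal to or above $s_1+m$. These regimes coincide for unbiased data. One estimator attains the exact risk in all three without knowing any smoothness parameter.

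**AMS 2000 subject classifications:** 62G08, 62G20, 62C12.

**Keywords and phrases:** Biased data, Derivative estimation, Exact minimax risk, Sharp adaptation, Wavelets, Besov balls.

## 1. Problem statement

Let $(U,V)$ have an unknown density $g$ on $[0,1]\times\mathbb R$. The data are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with density
$$f=wg/\mu,\qquad \mu=\mathbb E\,w(U,V),$$
where the weight $w$ is known. Write $h$ for the density of $U$ and $\varphi(x)=\mathbb E(V|U=x)$. For fixed $m\ge0$ and $1\le p<\infty$, we estimate $t=\varphi^{(m)}$ with risk $\mathbb E\|\hat t-t\|_p^p$.

Chaubey, Chesneau and Navarro (2017, Theorem 3.3) assume $t\in B^{s_1}_{q_1,r_1}(M_1)$ and $h\in B^{s_2}_{q_2,r_2}(M_2)$. For a linear wavelet estimator tuned with these indices, they bound the risk by
$$Cn^{-p\,\frac{2\bar s_2}{2\bar s_2+1}\,\frac{\bar s_1}{2\bar s_1+2m+1}},\qquad \bar s_a=s_a-\Big(\frac1{q_a}-\frac1{\max(p,2)}\Big)_+ . \tag{1.1}$$
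This leaves open how the smoothness of $h$ affects the best possible risk.

Other wavelet rates for biased regression are given by Chesneau and Shirazi (2014) and, for derivatives and negatively associated data, by Kou and Chesneau (2022). For unbiased data, optimal rates need no smoothness of the design (Stone, 1982). Exact constants are known mainly for quadratic loss; see Pinsker (1980), Efromovich (1996), Donoho and Johnstone (1998) and Zhang (2005). They are also known for the uniform norm (Korostelev, 1993) and for analytic functions in $\mathbb L^p$ (Guerre and Tsybakov, 1998). The closest exact result for biased data is that of Efromovich (2004), on density estimation with quadratic loss. We know of no published exact result for the present problem.

Put $\alpha=s_1/(2s_1+2m+1)$. The *regular zone* is
$$p(2m+1)<q_1(2s_1+2m+1). \tag{1.2}$$
It contains every $p\le q_1$. Under the assumptions of Subsection 3.1 we prove the following.

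1. One adaptive estimator has risk $O(n^{-\alpha p})$ in the regular zone, with no smoothness of $h$. It improves on (1.1) by a power of $n$ both inside and outside this zone (Theorem 3.1).
2. In the regular zone, this estimator attains the exact local minimax risk around nondegenerate interior densities. For $s_2<s_1+m$, the smoothness of $h$ gives no first-order gain. For $s_2>s_1+m$, it is as useful as knowing $h$. At $s_2=s_1+m$, the constant depends on the radii of both balls and interpolates between the two cases. This is our main result (Theorem 3.2).
3. On Sobolev balls, in the same zone and for $s_2\ne s_1+m$, the local constant depends explicitly on $w$ and $g$. This shows exactly when it jumps at the threshold (Theorem 3.3).

Section 2 introduces the wavelets, the function classes and the limiting Gaussian problem. Section 3 gives the estimator and the theorems, and Section 4 the proofs.

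## 2. Preliminaries

### 2.1. Wavelet basis

Fix an integer $N>m$. We use the interval basis of Cohen, Daubechies and Vial (1993), built from a compactly supported $\mathcal C^N$ Daubechies wavelet $\psi$ with at least $N$ vanishing moments. Its elements are written $\psi_{j,k}$, $j\ge\tau-1$, where level $\tau-1$ holds the scaling functions. Put $d_{j,k}(t)=\int t\psi_{j,k}$. For a vector at level $j$, put
$$|u_j|_q=\Big(2^{-j}\sum_k|u_{j,k}|^q\Big)^{1/q}.$$
Infinite indices have their usual meaning throughout.

**Lemma 2.1.** *For $1\le p,q\le\infty$, the multiresolution projections are uniformly bounded on $\mathbb L^p$, and*
$$\Big\|\sum_ku_{j,k}\psi_{j,k}\Big\|_p\le C2^{j/2}|u_j|_p,\qquad 2^{j/2}|d_j(t)|_p\le C\|t\|_p,\qquad |u_j|_p\le C2^{j(1/q-1/p)_+}|u_j|_q .$$

These facts are standard; see Härdle *et al.* (1998, Chapters 8 and 9).

An index $\lambda=(l,k)\in\mathbb Z^2$ refers to functions on the line: $\psi_\lambda=2^{l/2}\psi(2^l\cdot-k)$. Define $\Psi_\lambda$ and $\tilde\psi_\lambda$ in the same way from the compactly supported $\Psi$ with $\Psi^{(m)}=\psi$ and from $\tilde\psi=(-1)^m\psi^{(m)}$. Both have integral zero. They are the vaguelettes of Donoho (1995). On the interval, put $\tilde\psi_{j,k}=(-1)^m2^{-jm}\psi_{j,k}^{(m)}$.

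Let $\mathcal D_L$ be the set of $\lambda$ with $0\le l\le2L$ and $\operatorname{supp}\psi_\lambda\subset[0,1]$. For $1\le b\le2^j-2$, the *block* $[j,b]$ consists of the indices $(j+l,2^lb+k)$ with $(l,k)\in\mathcal D_L$. Its wavelets are unaffected by the boundary correction and are supported in $[b2^{-j},(b+1)2^{-j}]$.

### 2.2. Besov balls

For $0<s<N$ and $1\le q,r\le\infty$, the ball $B^s_{q,r}(M)$ is defined by
$$\|t\|_{s,q,r}=\big\|\big(2^{j(s+1/2)}|d_j(t)|_q\big)_j\big\|_{\ell^r}\le M .$$
We call $t_0$ *interior* to the ball if $\|t_0\|_{s,q,r}<M$ and $2^{j(s+1/2)}|d_j(t_0)|_q\to0$. The second condition is automatic when $r<\infty$. The *remaining radius* is $M^\circ=(M^r-\|t_0\|_{s,q,r}^r)^{1/r}$, with $M^\circ=M$ if $r=\infty$.

For $q<\infty$ and a fixed integer $N_0\in(s,N]$, we also use the Sobolev–Slobodeckij norm
$$[t]_{s,q}^q=\int_0^\infty\!\!\int_{\mathbb R}|\Delta_u^{N_0}t(x)|^q\,dx\,\frac{du}{u^{sq+1}},$$
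where $t$ is extended by zero and $\Delta_ut=t(\cdot+u)-t$. For $q=2$ it is a multiple of the usual homogeneous $H^s$ norm. The wavelet characterization of Besov spaces gives $\|t\|_{s,q,q}\le C[t]_{s,q}$.

### 2.3. Gaussian Bayes risks

Let $\Pi$ be a law for a pair $\zeta=(\zeta_1,\zeta_2)$ of $\mathcal C^N$ functions supported in $[0,1]$. Suppose we observe $\zeta(y)dy+dB(y)$ on $[0,1]$, where $B$ is a planar Brownian motion with positive definite covariance $\Sigma$. Let $\mathcal B(\Pi,\Sigma)$ be the Bayes risk for estimating $\zeta_1^{(m)}$ under the loss $\|\cdot\|_p^p$. For a scalar $v>0$, let $\mathcal B(\Pi,v)$ be the Bayes risk when only $\zeta_1$ is observed, in noise of variance $v$.

We identify $\theta=(\theta^1,\theta^2)\in(\mathbb R^{\mathcal D_L})^2$ with
$$\zeta_\theta=\Big(\sum_\lambda\theta^1_\lambda\Psi_\lambda,\ \sum_\lambda\theta^2_\lambda\psi_\lambda\Big).$$
A *field* is a measurable family $\pi=(\pi_x)_{x\in[0,1]}$ of laws for $\theta$, for some $L$. It is *simple* if it is piecewise constant in $x$ and each law has finite support. With $\sigma=s_1+m+1/2$, put
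$$\mathsf N_a(\pi)=\Big\|\Big(2^{l\sigma}\Big(\int_0^1\mathbb E_{\pi_x}|\theta^a_l|_{q_a}^{q_a}dx\Big)^{1/q_a}\Big)_l\Big\|_{\ell^{r_a}},\qquad a=1,2 .$$
For a matrix function $\Sigma(x)$ and $u_1,u_2>0$, define
$$\mathcal V_\Sigma(u_1,u_2)=\sup\Big\{2^{jp(m+1/2)}\!\int_0^1\!\mathcal B(\pi_x,\Sigma(x))dx:\ j\in\mathbb Z,\ \pi\text{ simple},\ 2^{j\sigma}\mathsf N_a(\pi)\le u_a,\ a=1,2\Big\}. \tag{2.1}$$
For a scalar function $v(x)$, define $\mathcal V_v(u_1)$ in the same way, using only first components. These are minimax Bayes quantities in the sense of Donoho and Johnstone (1998), with priors on whole blocks. Two-point priors show that they are positive.

**Lemma 2.2.** *The following statements hold, together with the scalar versions of (i), (iii) and (iv).*

*(i) $\mathcal B(c\Pi,c^2\Sigma)=c^p\mathcal B(\Pi,\Sigma)$, where $c\Pi$ is the law of $c\zeta$, and $\mathcal B$ is nondecreasing in $\Sigma$.*

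*(ii) If $\zeta_2=\beta\zeta_1$ almost surely for a constant $\beta$, then $\mathcal B(\Pi,\Sigma)=\mathcal B(\Pi,v_\beta)$, where $1/v_\beta=(1,\beta)\Sigma^{-1}(1,\beta)^\top$.*

*(iii) For laws on a fixed finite-dimensional space, $\mathcal B$ is lower semicontinuous in $(\Pi,\Sigma)$, with weak convergence of $\Pi$.*

*(iv) Allowing all fields does not change (2.1). The function $\mathcal V$ is nondecreasing, and*
$$\mathcal V(cu)\ge c^p\mathcal V(u)\quad(0<c\le1),\qquad \mathcal V(2^\sigma u)=2^{p(m+1/2)}\mathcal V(u).$$
*In particular, it is continuous if it is finite.*

## 3. Results

### 3.1. Assumptions

We assume that, for positive constants $c_2,C_2,c_3,C_3,C_4$ and some $\kappa>2$,
$$c_2\le w\le C_2,\qquad c_3\le h\le C_3,\qquad \sup_x\int|y|^\kappa g(x,y)dy\le C_4. \tag{3.1}$$
If $m\ge1$, we assume that $\varphi^{(m-1)}$ is absolutely continuous and
$$\varphi^{(u)}(0)=\varphi^{(u)}(1)=0,\qquad 0\le u<m. \tag{3.2}$$
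Finally, we assume $s_*:=s_1-(1/q_1-1/p)_+>0$.

For $p>1$, these conditions follow from those of Chaubey *et al.* (2017), who take $\kappa=2p$ and also require $t$ to be bounded. For $p=1$, our moment condition is slightly stronger than theirs.

### 3.2. The estimator

The estimator depends only on $n,m,p,w$ and the basis. It is designed for asymptotic analysis, and we define it for large $n$. Let $K$ be the power of two for which $\nu=n/K$ lies in $[e^{(\ln n)^{1/3}},2e^{(\ln n)^{1/3}})$. Put
$$A=\ln\ln n,\qquad L_n=\lfloor\sqrt{\ln A}\rfloor,\qquad n'=n(1-2/\ln n),$$
$$j_0=\lceil\log_2\nu\rceil,\qquad j_1=\lfloor\log_2(ne^{-\sqrt{\ln n}})\rfloor,\qquad T_j=\nu^{-2}\sqrt{n2^{-j}} .$$
For an array $u$ on levels $j\le j_1$, write $\mathcal Su=n^{-1/2}\sum_{j,k}2^{jm}u_{j,k}\psi_{j,k}$. Put $\rho_j=2^{j(m+1/2)}n^{-1/2}$, so that $\|\mathcal Su\|_p\le C\sum_j\rho_j|u_j|_p$.

**Step 1: two arrays of coefficients.** Divide $[0,1]$ into $K$ equal cells $I$. Draw a Poisson$(n')$ number and take that many initial observations as the main sample. Accept each of the last $\lfloor n/\ln n\rfloor$ observations independently with probability $(\inf w)/w(X,Y)$. The first accepted observation in a cell is its *extra point*. If the two samples overlap, or some cell has no extra point, output zero.

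Write $W=1/w(X,Y)$. Let $\sum^I$ run over the main observations in $I$, and let $\sum^{I+}$ also include the extra point. Put
$$\hat y^1_I=\frac{\sum^{I+}WY}{\sum^{I+}W},\qquad \hat y^2_I=\frac K{n'}{\sum}^IW,\qquad \hat\Gamma_I={\sum}^I\mathsf e\,\mathsf e^\top,\quad \mathsf e=\Big(\frac{W(Y-\hat y_I^1)}{\sum^{I+}W},\frac{KW}{n'}\Big)^\top .$$
The extra point makes the ratio exactly unbiased, a device due to Midzuno (1952). With $[\cdot]_T$ denoting projection onto $[-T,T]$, define
$$Z^a_{j,k}=\sum_Ic^a_{j,k,I}[\hat y^a_I]_{T_j},\qquad c^1_{j,k,I}=\sqrt n\int_I\tilde\psi_{j,k},\qquad c^2_{j,k,I}=\sqrt n\int_I\psi_{j,k}.$$
Their estimated covariance matrix $\hat S$ has entries $\sum_Ic^a_{j,k,I}c^{a'}_{j',k',I}\hat\Gamma_I^{aa'}$.

**Step 2: a pilot estimator.** Let $\hat s_{j,k}$ be the minimum of $A$ and the estimated variance of $Z^1_{j,k}$. Put
$$\hat\eta_j=2^{-j}\sum_k\int_0^1\big(1-e^{u^2\hat s_{j,k}/2}\cos(uZ^1_{j,k})\big)du .$$
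Let $\hat\imath$ be the smallest integer $i\in[j_0,j_1-L_n]$ such that $\hat\eta_j\le e^{-(j-i)^{1/4}}$ for all $i<j\le j_1$. Take $\hat\imath=j_0$ if there is none. Zhang (2005) uses a similar measure of signal strength, and the form of the rule follows Lepski (1991).

Let $\operatorname{soft}_i$ apply soft thresholding at $(j-i)_+$ on each level $j$. Put $\tilde t_i=\mathcal S\operatorname{soft}_i(Z^1)$.

**Step 3: corrections.** A *rule of order $L$* is a real, compactly supported Lipschitz function, either of $(z^1,x,y)$ or of $(z^1,z^2,x,y)$. Here $z^a\in\mathbb R^{\mathcal D_L}$ and $x,y\in[0,1]$. Fix a list $F_1=0,F_2,\dots$ containing a uniformly dense set of rules of each type and each order. By inserting zeros, arrange that the order, supremum norm and Lipschitz constant of $F_\ell$ are at most $\ell$.

If $F_\ell$ has order $L$, set $j=i-L$ and
$$G_{i,\ell}(x)=\rho_jF_\ell(Z_{[j,b]},b2^{-j},2^jx-b),\qquad b2^{-j}\le x<(b+1)2^{-j},\quad 1\le b\le2^j-2,$$
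with $G_{i,\ell}=0$ elsewhere. Rules of the second type can use the noise in $Z^2$ to cancel part of the noise in $Z^1$.

**Step 4: selection.** Fix $i$ and $\ell\le L_n$. For a dyadic interval $Q$ of length $2^{L_n-i}$, let $Z_Q$ collect the $Z^a_{j,k}$ with $|j-i|\le L_n$ whose wavelet support meets $Q$. Its dimension is $D\le C4^{L_n}$. On $Q$, the correction is a function $G_{i,\ell}[Z_Q]$ of this vector. For $z,\theta\in\mathbb R^D$ and $\xi\sim\mathcal N(0,I_D)$, put
$$\mathcal L_Q(z,\theta)=\frac{\rho_i^{-p}}{|Q|}\int_Q\big|\mathcal S(\operatorname{soft}_i(z^1)-\theta^1)+G_{i,\ell}[z]\big|^p,\qquad r_Q(\theta,S)=\mathbb E\,\mathcal L_Q(\theta+S^{1/2}\xi,\theta).$$
Let $\mathsf k$ be the probability density on $\mathbb R^D$ proportional to $\prod_e(\sin(Az_e/4)/z_e)^4$. Define, by the exponential series,
$$H_Q(\cdot,S)=\exp\big(-\tfrac12\nabla^\top S\nabla\big)\big(\mathsf k*r_Q(\cdot,S)\big).$$
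This is deconvolution as in Stefanski and Carroll (1990).

Let $\hat S_Q$ be the submatrix of $\hat S$ for $Z_Q$, rescaled to operator norm $A$ if its norm exceeds $A$. Let $\hat r_{i,\ell}$ be the average of $H_Q(Z_Q,\hat S_Q)$ over $Q$. Choose $\hat\ell\le L_n$ minimizing $\hat r_{\hat\imath,\ell}$ and output $\tilde t_{\hat\imath}+G_{\hat\imath,\hat\ell}$. This step applies the compound decision principle of Robbins (1951).

The estimator $\hat t$ is the conditional expectation of the output given the data, so it is not randomized.

### 3.3. Rates without smoothness of $h$

**Theorem 3.1.** *Under the assumptions of Subsection 3.1, uniformly over $g$ with $t\in B^{s_1}_{q_1,r_1}(M_1)$,*
$$\mathbb E\|\hat t-t\|_p^p\le\begin{cases}Cn^{-\alpha p}&\text{if (1.2) holds},\\ n^{-\alpha'p+o(1)}&\text{otherwise},\end{cases}\qquad \alpha'=\frac{s_*}{\max(1,\,2s_1-2/q_1+2m+1)} .$$

In their respective zones, $\alpha$ and $\alpha'$ are at least $s_*/(2s_*+2m+1)$. Both bounds therefore improve on (1.1) by a power of $n$, whatever $s_2$ is.

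### 3.4. Exact risk and the influence of $h$

Let $\mathcal G$ be the set of densities satisfying Subsection 3.1 with $t\in B^{s_1}_{q_1,r_1}(M_1)$ and $h\in B^{s_2}_{q_2,r_2}(M_2)$. Fix $g_0\in\mathcal G$, and mark its associated quantities with the index $0$. We require that:

- $t_0$ and $h_0$ are interior to their balls, with remaining radii $M_1^\circ$ and $M_2^\circ$;
- $c_3<\inf h_0$, $\sup h_0<C_3$, and the last inequality of (3.1) is strict for $g_0$;
- $\inf_x\operatorname{Var}_0(V|U=x)>0$.

For any $\varepsilon_n\to0$ with $\varepsilon_n\ge1/\ln n$, put
$$\mathcal G_n=\{g\in\mathcal G:\|g-g_0\|_1\le\varepsilon_n\},\qquad R_n=\inf_{\bar t}\sup_{g\in\mathcal G_n}\mathbb E\|\bar t-t\|_p^p .$$
The competing estimators $\bar t$ may use $g_0$ and all parameters of $\mathcal G$. Define
$$\Sigma(x)=\mu_0\int\frac{\mathsf m\,\mathsf m^\top}{w}\,g_0\,dy,\qquad \mathsf m(x,y)=\Big(\frac{y-\varphi_0(x)}{h_0(x)},\,1\Big)^\top .$$
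Its eigenvalues are bounded above and away from zero. The two relevant variances are
$$v=\Sigma_{11}=\frac{\mu_0}{h_0}\,\mathbb E_0\Big(\frac{(V-\varphi_0(U))^2}{w(U,V)}\Big|U=\cdot\Big),\qquad v^*=\Sigma_{11}-\frac{\Sigma_{12}^2}{\Sigma_{22}}=\frac{\mu_0}{h_0}\min_{c\in\mathbb R}\mathbb E_0\Big(\frac{(V-c)^2}{w(U,V)}\Big|U=\cdot\Big).$$

**Theorem 3.2.** *Assume (1.2) and let $g_0$ be as above. Then $R_n\asymp n^{-\alpha p}$ and*
$$\sup_{g\in\mathcal G_n}\mathbb E\|\hat t-t\|_p^p\ \sim\ R_n\ \sim\ n^{-p/2}\begin{cases}\mathcal V_v(\sqrt nM_1^\circ)&\text{if }s_2<s_1+m,\\ \mathcal V_\Sigma(\sqrt nM_1^\circ,\sqrt nM_2^\circ)&\text{if }s_2=s_1+m,\\ \mathcal V_{v^*}(\sqrt nM_1^\circ)&\text{if }s_2>s_1+m.\end{cases}$$
*The first formula also holds if the Besov constraint on $h$ is removed. In the third case, the risk is unchanged to first order if $h=h_0$ is known. In the second case, $\mathcal V_\Sigma(u_1,u_2)$ is continuous and nondecreasing in $u_2$, with limits $\mathcal V_{v^*}(u_1)$ at zero and $\mathcal V_v(u_1)$ at infinity.*

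By Lemma 2.2(iv), each expression is $n^{-\alpha p}$ times a continuous periodic function of $\ln n$. The threshold does not depend on $p$, $q_2$ or $r_2$.

On Sobolev balls the periodic factor becomes a constant. Consider finitely supported laws $\Pi$ on $\mathcal C^{m+N}$ functions with support in $[0,1]$ and integral zero. Let $\zeta_\infty=\sum_{b\in\mathbb Z}\zeta^b(\cdot-b)$, where the $\zeta^b$ are independent with law $\Pi$. With $\vartheta=p(1-2\alpha)/q_1$, define
$$\mathcal E(\Pi)=\mathbb E\int_0^\infty\!\!\int_0^1|\Delta_u^{N_0}\zeta_\infty^{(m)}(y)|^{q_1}dy\,\frac{du}{u^{s_1q_1+1}},\qquad \mathcal K=\sup_{\mathcal E(\Pi)>0}\frac{\mathcal B(\Pi,1)}{\mathcal E(\Pi)^\vartheta}.$$
The number $\mathcal K$ does not involve $w$, $g_0$, the radii or the class of $h$. Condition (1.2) says that $\vartheta<1$.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $q_1<\infty$ and $s_2\ne s_1+m$. Replace the ball for $t$ by $[t]_{s_1,q_1}\le M_1$, and assume $(M_1^\circ)^{q_1}:=M_1^{q_1}-[t_0]_{s_1,q_1}^{q_1}>0$. Then $0<\mathcal K<\infty$ and*
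$$\sup_{g\in\mathcal G_n}\mathbb E\|\hat t-t\|_p^p\sim R_n\sim\mathcal K\,(M_1^\circ)^{p(1-2\alpha)}\Big(\frac{\|\bar v\|_\gamma}{n}\Big)^{\alpha p},\qquad \gamma=\frac{\alpha p}{1-\vartheta}.$$
*Here $\|\bar v\|_\gamma=(\int_0^1\bar v^\gamma)^{1/\gamma}$, with $\bar v=v$ if $s_2<s_1+m$ and $\bar v=v^*$ if $s_2>s_1+m$.*

Crossing the threshold thus multiplies the risk by $(\|v^*\|_\gamma/\|v\|_\gamma)^{\alpha p}$. This factor is less than one exactly when $\operatorname{Cov}_0(V,1/w(U,V)\,|\,U=x)\ne0$ on a set of positive measure. If $w$ does not depend on $y$, then $v^*=v$ and the regimes coincide in both theorems.

**Remark 3.1.** Let $U$ be uniform, and let $V$ be independent of $U$, symmetric and of variance one. Take $w=1$ for $y>0$ and $w=b$ otherwise. Then
$$\frac{v^*}{v}=1-(\mathbb E|V|)^2\Big(\frac{1-b}{1+b}\Big)^2,$$
which can be arbitrarily small. By Lemma 2.2, $v^*\le2^{-2k\sigma}v$ with $k\in\mathbb N$ implies $\mathcal V_{v^*}\le2^{-ks_1p}\mathcal V_v$. Hence the jump can be arbitrarily large on Besov balls too.

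**Remark 3.2.** We do not evaluate $\mathcal V$ or $\mathcal K$ in closed form, and we claim no exact constant outside (1.2).

## 4. Proofs

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $L$ or $g$. We write $s=s_1$, $q=q_1$, $\|\cdot\|_{(p)}=(\mathbb E\|\cdot\|_p^p)^{1/p}$ and $J=\lfloor(\log_2n)/(2\sigma)\rfloor$. Thus $\rho_J\asymp2^{-Js}\asymp n^{-\alpha}$. Note that $2^{CL_n}=A^{o(1)}$, that $e^{A^4}$ and $\ln n$ are $\nu^{o(1)}$, and that $\min_{j\le j_1}T_j$ eventually exceeds every fixed power of $\nu$.

**Proof of Lemma 2.2.** Part (i) follows by rescaling and by adding noise. In (ii), applying $v_\beta(1,\beta)\Sigma^{-1}$ to the observation gives a sufficient statistic, namely $\zeta_1$ in noise of variance $v_\beta$.

For (iii), project both observed coordinates onto one finite-dimensional space containing all $\zeta_1$ and $\zeta_2$. This statistic is sufficient. If $\mathsf g_\Sigma$ is the Gaussian density of its noise, then
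$$\mathcal B(\Pi,\Sigma)=\int_0^1\!\!\int\inf_{a\in\mathbb R}\int|a-\zeta_1^{(m)}(y)|^p\,\mathsf g_\Sigma(z-\zeta)\,\Pi(d\zeta)\,dz\,dy .$$
The innermost integral is continuous in $(\Pi,\Sigma)$, and convex and coercive in $a$. Its infimum is therefore continuous, and Fatou's lemma gives (iii).

For (iv), average $\pi_x$ over dyadic intervals of length $2^{-k}$, and round each coordinate towards zero onto $2^{-k}\mathbb Z\cap[-k,k]$. This gives simple fields with no larger $\mathsf N_a$. They converge weakly to $\pi_x$ for almost every $x$, so (iii) and Fatou's lemma apply. The two displayed relations follow from (i) and from shifting $j$. □

By Jensen's inequality, it suffices to bound the risk of the randomized output. That output is bounded by $n^C$, and Step 1 fails with probability at most $e^{-\sqrt\nu}$. We may therefore suppose that the main sample is a Poisson process of intensity $n'f$. The extra points are then independent of it and of each other, with the law of $(U,V)$ given $U\in I$. In particular, different cells are independent.

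Let $E_K$ denote averaging over cells, and put $\bar h=E_Kh$ and $\bar\varphi=E_K(\varphi h)/\bar h$. Let $\Gamma_I$ be the covariance matrix of $\hat y_I$.

**Lemma 4.1.** *We have $\mathbb E\hat y_I=(\bar\varphi_I,\bar h_I/\mu)$ and*
$$\mathbb E|\hat y_I|^\kappa\le C,\qquad\|\Gamma_I\|\le C/\nu,\qquad\mathbb E\|\hat\Gamma_I-\Gamma_I\|\le C\nu^{-1-c}.$$
*If $\|g-g_0\|_1\to0$, the step function $\nu\Gamma_I$ converges in $\mathbb L^1$ to $\operatorname{diag}(1,\mu_0^{-1})\,\Sigma\operatorname{diag}(1,\mu_0^{-1})$.*

**Proof.** Condition on there being $k$ main observations in $I$. Let $\mathbb E_I$ refer to $k+1$ independent draws from $f$ conditioned on $I$. Relative to one such draw, the extra point has density $W/\mathbb E_IW$. Since the ratio is symmetric in the $k+1$ points,
$$\mathbb E(\hat y^1_I\,|\,k)=\frac{\mathbb E_I\big(\hat y_I^1\sum^{I+}W\big)}{(k+1)\,\mathbb E_IW}=\frac{\mathbb E_I(WY)}{\mathbb E_IW}=\bar\varphi_I .$$
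Also $|\hat y^1_I|$ is at most $C_2/c_2$ times the average of the $|Y|$, which bounds its moment. The mean and moment of $\hat y^2_I$ are those of a Poisson sum with bounded terms.

Put $\bar W=\mathbb E\sum^IW=n'\bar h_I/(K\mu)\asymp\nu$ and $\mathsf e^\circ=(W(Y-\bar\varphi_I)/\bar W,\,KW/n')^\top$. Split the Poisson process in $I$ into $\lceil\nu\rceil$ independent, identically distributed parts. The inequality of Rosenthal (1970) shows that $\sum^{I+}W(Y-\bar\varphi_I)$ is $O(\sqrt\nu)$ in $\mathbb L^\kappa$. It also shows that $\sum^{I+}W-\bar W$ is $O(\sqrt\nu)$ in every $\mathbb L^b$, $b<\infty$.

The event $\sum^{I+}W<\bar W/2$ has probability at most $e^{-c\nu}$, and its contribution is negligible by Hölder's inequality because $\kappa>2$. Off this event, expand the denominator around $\bar W$. Hölder's inequality gives
$$\mathbb E\Big|\hat y^1_I-\bar\varphi_I-{\sum}^I\mathsf e_1^\circ\Big|^2+\mathbb E{\sum}^I|\mathsf e-\mathsf e^\circ|^2\le C\nu^{-2}.$$
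Let $\Gamma_I^\circ=n'\int_{I\times\mathbb R}\mathsf e^\circ\mathsf e^{\circ\top}f=O(1/\nu)$ be the covariance of $\sum^I\mathsf e^\circ$. By the Cauchy–Schwarz inequality,
$$\|\Gamma_I-\Gamma^\circ_I\|+\mathbb E\Big\|\hat\Gamma_I-{\sum}^I\mathsf e^\circ\mathsf e^{\circ\top}\Big\|\le C\nu^{-3/2}.$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_k|^b\le2\sum\mathbb E|\xi_k|^b$ for independent centred variables and $1\le b\le2$. With $b=\min(\kappa/2,2)>1$, it gives $\mathbb E\|\sum^I\mathsf e^\circ\mathsf e^{\circ\top}-\Gamma_I^\circ\|\le C\nu^{-2+1/b}$.

Finally, $(n'/K)\Gamma_I^\circ$ is a fixed Lipschitz function of $\mu$ and of the cell averages of $\int y^kg\,dy$, $k\le1$, and $\int y^kg/w\,dy$, $k\le2$. By (3.1), these bounded functions and their cell averages converge in $\mathbb L^1$ to their counterparts for $g_0$. Substitution gives the stated limit. □

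We next identify the means of the two arrays. Put $t^*=t$ if $s+m>1$. Otherwise $m=0$ and $s\le1$, and we put $t^*=\bar\varphi$. Define
$$\theta^1_{j,k}=\sqrt n\,2^{-jm}d_{j,k}(t^*),\qquad\theta^2_{j,k}=\sqrt n\,d_{j,k}(\bar h)/\mu .$$

On the span of level $j$, the operator $\mathrm{Id}-E_K$ has norm at most $C\min(1,2^j/K)$ in every $\mathbb L^b$. Summing over levels, a function $u$ in a ball of $B^{s'}_{b,\infty}$ satisfies
$$\|u-E_Ku\|_b\le CK^{-s'}\ln K\quad(s'\le1),\qquad \|u-E_Ku\|_b\le C/K\quad(s'>1). \tag{4.1}$$
Since $h$ is bounded above and below, $\|\varphi-\bar\varphi\|_b\le C\|\varphi-E_K\varphi\|_b$. If $s+m>1$, then $\|\varphi-\bar\varphi\|_1\le C/K$; for $m\ge1$ this uses $\|\varphi'\|_1\le\|t\|_1$, a consequence of (3.2). In all cases, Lemma 2.1 and (4.1) give
$$|\theta^1_j|_q\le C\sqrt n\,2^{-j\sigma}\quad(j\le j_1),\qquad\|t-\mathcal S\theta^1\|_p\le n^{-s_*+o(1)}. \tag{4.2}$$

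Under (1.2), moreover,
$$\|t-\mathcal S\theta^1\|_p=o(\rho_J). \tag{4.3}$$
This is clear if $p\le q$. If $p>q$ and $m\ge1$, then (1.2) gives $1/q-1/p<2s/3$, so $s_*>s/3>\alpha$. If $p>q$ and $m=0$, the difference is bounded and has $\mathbb L^q$ norm at most $n^{-s+o(1)}$. Its $\mathbb L^p$ norm is then at most $n^{-sq/p+o(1)}$, and $sq/p>\alpha$.

Let $S$ be defined like $\hat S$, with $\Gamma_I$ in place of $\hat\Gamma_I$. Its entries are bounded.

**Lemma 4.2.** *For every fixed $b\ge1$ and all $0\le u\le\log_2n$,*
$$\mathbb E\big(|Z^a_{j,k}-\theta^a_{j,k}|-u\big)_+^b\le Ce^{-cu^2}. \tag{4.4}$$
*On any set of $D\le A$ coordinates, there is a coupling with $\xi\sim\mathcal N(0,I_D)$ such that*
$$\mathbb E|Z-\theta-S^{1/2}\xi|+\mathbb E\|\hat S-S\|\le C\nu^{-c}, \tag{4.5}$$
*where all vectors and matrices are restricted to that set.*

**Proof.** The weights satisfy
$$|c^a_{j,k,I}|\le\frac C{\nu T_j},\qquad\sum_I|c^a_{j,k,I}|\le C\nu^2T_j,\qquad\sum_I|c^a_{j,k,I}|^2\le C\nu .$$
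Without clipping, the mean of $Z^a_{j,k}$ is $\theta^a_{j,k}$, except when $a=1$ and $s+m>1$. In that case, integration by parts shows that the bias is $\sqrt n\int(\bar\varphi-\varphi)\tilde\psi_{j,k}=O(1/(\nu T_j))$.

The change caused by clipping has mean $O(\nu^2T_j^{2-\kappa})$ and variance $O(\nu T_j^{2-\kappa})$. So the means and covariances of $Z$ agree entrywise with $\theta$ and $S$ up to $O(1/\nu)$. Each coordinate is a sum of independent terms bounded by $C/\nu$, with bounded total variance. Bernstein's inequality gives (4.4).

For the vector, the third absolute moments of the centred summands add up to at most $CD^{3/2}/\nu$. Smooth a $1$-Lipschitz test function with $\mathcal N(0,\epsilon^2I_D)$, and replace the summands one at a time by Gaussian vectors. The total error is at most $2\epsilon\sqrt D+CD^{3/2}/(\nu\epsilon^2)$. Take $\epsilon=\nu^{-1/3}$. Kantorovich duality and the inequality $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ give the coupling. The bound on $\hat S$ follows from Lemma 4.1. □

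**Proof of Theorem 3.1.**

*The selected level.* Put $\eta_j=2^{-j}\sum_k(1-\sin\theta^1_{j,k}/\theta^1_{j,k})$. Its summands are comparable to $|\theta^1_{j,k}|^2\wedge1$. By (4.5), $|\mathbb E\hat\eta_j-\eta_j|\le Ce^A\nu^{-c}$. The summands of $\hat\eta_j$ are bounded by $2e^A$ and split into a bounded number of independent families. By Hoeffding's inequality, with probability at least $1-e^{-\sqrt\nu}$,
$$|\hat\eta_j-\eta_j|\le\tfrac12e^{-j_1^{1/4}},\qquad j_0\le j\le j_1 .$$
The complement contributes negligibly to the risk. By (4.2), $\eta_j\le C2^{-(j-J)\sigma}$. On this event, for a suitable constant $C_0$, the level $\hat\imath$ therefore lies in the deterministic set
$$\mathcal I=\{i:\ j_0\le i\le J+C_0,\quad\eta_j\le2e^{-(j-i)^{1/4}}\text{ for all }i<j\le j_1\}.$$

*Upper bound for the pilot.* For an integer threshold $u\ge0$, soft thresholding of $\theta+\xi$ has error at most $2u(|\theta|\wedge1)+(|\xi|-u)_+$. With $u=(j-i)_+$, (4.4) gives
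$$e_{i,j}:=\rho_j\big(\mathbb E|\operatorname{soft}_i(Z^1)_j-\theta^1_j|_p^p\big)^{1/p}\le C\rho_j\Big(u\,\big||\theta_j^1|\wedge1\big|_p+e^{-cu^2}\Big). \tag{4.6}$$
For $i\in\mathcal I$ we have $u\ge j-J-C_0$ and
$$\big||\theta^1_j|\wedge1\big|_p\le C\min\big(e^{-cu^{1/4}},\ 2^{-(j-J)\sigma\min(1,q/p)}\big).$$
Condition (1.2) is equivalent to $\sigma\min(1,q/p)>m+1/2$. Use the first bound for $j\le J$. For $j>J$, use a geometric mean of the two with small weight on the first. Under (1.2) this yields
$$e_{i,j}\le C\rho_J\,2^{-c|j-J|}\,e^{-c(j-i)_+^{1/4}},\qquad i\in\mathcal I. \tag{4.7}$$
After division by $\rho_J$, the right side is summable over all integers $i\le J+C_0$ and $j$. Hence
$$\sum_{i\in\mathcal I}\ \sum_{|j-i|>L_n}e_{i,j}=o(\rho_J). \tag{4.8}$$

*Accuracy of the risk estimates.* The function $\mathcal L_Q^{1/p}$ is $2^{CL_n}$-Lipschitz and at most $2^{CL_n}(1+|z-\theta|)$. Thus, for $\|S\|\le A$, the function $r_Q$ is bounded, Lipschitz in $\theta$ and $\frac12$-Hölder in $S$, with constants at most $A^C$. At the true matrix $S_Q$, whose norm is at most $CD$, its Lipschitz constant in $\theta$ is $A^{o(1)}$.

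The function $\mathsf k*r_Q$ has spectrum in $[-A,A]^D$. On bounded functions with this spectrum, each partial derivative has operator norm at most $A$, by Bernstein's inequality for entire functions. So $\nabla^\top S\nabla$ has norm at most $D^2A^3$. Consequently $H_Q$ is bounded, Lipschitz in $z$ and $\frac12$-Hölder in $S$, with constants at most $e^{A^4}$.

Convolution with $\mathcal N(0,S)$ acts on these functions as $\exp(\frac12\nabla^\top S\nabla)$. Since $\int|z|\mathsf k\le C\sqrt D/A$, we get, uniformly in $\theta$,
$$\mathbb EH_Q(\theta+S_Q^{1/2}\xi,S_Q)=(\mathsf k*r_Q(\cdot,S_Q))(\theta)=r_Q(\theta,S_Q)+O(A^{-1+o(1)}).$$

Let $\mathcal L_{i,\ell}$ be the average over $Q$ of $\mathcal L_Q(Z_Q,\theta_Q)$. The last display, (4.4), (4.5) and the Cauchy–Schwarz inequality give $\max_{i,\ell}|\mathbb E\hat r_{i,\ell}-\mathbb E\mathcal L_{i,\ell}|\to0$. Each average has at least $\nu2^{-L_n}$ terms, and each term is independent of all but a bounded number of others. Both variances are therefore at most $\nu^{-1+o(1)}$. There are $\nu^{o(1)}$ pairs $(i,\ell)$, so
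$$\mathbb E\max_{i,\ell}|\hat r_{i,\ell}-\mathbb E\mathcal L_{i,\ell}|+\mathbb E\max_{i,\ell}|\mathcal L_{i,\ell}-\mathbb E\mathcal L_{i,\ell}|\to0 .$$

*Conclusion in the regular zone.* By (4.3) and (4.8), $\|\tilde t_i+G_{i,\ell}-t\|_p$ differs from $\rho_i\mathcal L_{i,\ell}^{1/p}$, for all $i\in\mathcal I$ and $\ell\le L_n$ simultaneously, by at most a random variable of $\mathbb L^p$ norm $o(\rho_J)$. Since $\rho_i\le C\rho_J$ and $\hat\ell$ minimizes the estimated risk, we obtain, uniformly in $g$,
$$\|\hat t-t\|_{(p)}\le\max_{i\in\mathcal I}\min_{\ell\le L_n}\|\tilde t_i+G_{i,\ell}-t\|_{(p)}+o(\rho_J). \tag{4.9}$$
Taking $\ell=1$ and using (4.3) and (4.7) proves the first bound.

*Conclusion outside the regular zone.* Here $p>q$. The conditions $s_*>0$ and $p(m+1/2)\ge q\sigma$ imply $\sigma-1/q>m+1/2-1/p>0$ and
$$b:=\frac{m+1/2-1/p}{\sigma-1/q}\in[q/p,1),\qquad \alpha'\le\frac{1-b}2\le\alpha .$$
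With $y_j=\sqrt n\,2^{-j(\sigma-1/q)}$, (4.2) gives
$$\rho_j\big||\theta^1_j|\wedge1\big|_p\le C\rho_j2^{-j/p}\min(y_j^{q/p},y_j)\le C\rho_j2^{-j/p}y_j^b=Cn^{-(1-b)/2}.$$
Sum (4.6) over $i\in\mathcal I$ and $j\le j_1$. Then add the approximation error in (4.2) and the bound $\|G_{i,\ell}\|_\infty\le CL_n\rho_J$. The total is at most $n^{-\alpha'+o(1)}$. □

The exact results rest on three more lemmas. The first perturbs $\varphi$ and $h$ together.

**Lemma 4.3.** *Let $(\Omega_\iota)$ be a finite partition of $[0,1]$ into intervals. Let $\Pi_\iota$ be finitely supported laws as in Subsection 2.3, with $\int\zeta_2=0$, and let $\delta_\iota\asymp2^{-J}$. On each interval $[b\delta_\iota,(b+1)\delta_\iota]$, $b\in\mathbb N$, contained in the interior of $\Omega_\iota$, set*
$$(\varphi-\varphi_0,\ h-h_0)(x)=(n\delta_\iota)^{-1/2}\zeta^b(x/\delta_\iota-b),$$
*with independent $\zeta^b\sim\Pi_\iota$. Set the perturbation to zero elsewhere. If the smoothness constraints on $t$ and $h$ hold with probability tending to one, then*
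$$R_n\ge\sum_\iota(n\delta_\iota^{2m+1})^{-p/2}\int_{\Omega_\iota}\mathcal B(\Pi_\iota,\Sigma(x))dx-o(\rho_J^p).$$

**Proof.** Let $\Sigma_n$ be the integral defining $\Sigma$, restricted to $|y|\le\ln n$. It converges uniformly to $\Sigma$. Define $g=g_0(1+\mathsf u)$, where
$$\mathsf u=\frac{\mu_0}{w}\,\mathbf 1_{\{|y|\le\ln n\}}\,\mathsf m^\top\Sigma_n^{-1}\mathsf d,\qquad\mathsf d=\big((\varphi-\varphi_0)h/h_0,\ h-h_0\big)^\top .$$
Then $\int\mathsf m\,\mathsf u\,g_0\,dy=\mathsf d$ and $\|\mathsf u\|_\infty=O(n^{-c})$. So $g$ is a density with marginal exactly $h$ and regression function exactly $\varphi$. It belongs to $\mathcal G_n$ whenever the smoothness constraints hold. For two such perturbations,
$$\int\mathsf u\,\mathsf u'f_0\,dy=\mathsf d^\top\Sigma_n^{-1}\mathsf d' . \tag{4.10}$$

Give the statistician a Poisson process of intensity $n(1+1/\ln n)\,wg/\mu_0$. Since $\mu/\mu_0=1+O(n^{-c})$, it supplies $n$ independent observations from $f$ with probability tending to one. Under the prior, $\|t-t_0\|_\infty\le C\rho_J$, and estimators may be clipped to this band. Events of vanishing probability thus cost $o(\rho_J^p)$. Up to this error, $R_n$ is at least the Bayes risk in the Poisson experiment.

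In that experiment the small intervals are independent, so their Bayes risks add. One interval contributes $\delta_\iota(n\delta_\iota^{2m+1})^{-p/2}\,\mathbb E_0\Phi(\Lambda)$. Here $\Lambda=(\Lambda_\zeta)$ is its vector of likelihood ratios against $g_0$, and
$$\Phi(\Lambda)=\inf_{a\in\mathbb L^p}\sum_\zeta\Pi_\iota(\zeta)\Lambda_\zeta\|a-\zeta_1^{(m)}\|_p^p .$$
This function is nonnegative and concave, hence continuous on the open positive orthant.

Follow the intervals containing a fixed Lebesgue point $x$ of $\Sigma^{-1}$. By (4.10), the covariances of the compensated sums of $\mathsf u$ converge to $\int_0^1\zeta^\top\Sigma(x)^{-1}\zeta'$. Since $\|\mathsf u\|_\infty\to0$, the central limit theorem and a second-order expansion of $\ln(1+\mathsf u)$ apply. They show that $\Lambda$ converges in law to the likelihood ratios of the Gaussian problem. Therefore $\liminf\mathbb E_0\Phi(\Lambda)\ge\mathcal B(\Pi_\iota,\Sigma(x))$. Fatou's lemma in $x$ completes the proof. □

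For the upper bound we must compare a finite block of coefficients with the full Gaussian observation. The two arrays use different systems of functions and have correlated noises. We use a cutoff that varies slowly enough to act almost identically on both. For real $l$ and $y$, put
$$\chi(l,y)=\big(\min\{1,\ 2-4|l-L|/L,\ Ly-2,\ L(1-y)-2\}\big)_+,\qquad\chi_\lambda=\chi(l,k2^{-l}).$$
For large $L$, $\chi_\lambda\ne0$ implies $L/2<l<3L/2$ and $\operatorname{supp}\psi_\lambda\subset[1/L,1-1/L]$. Also
$$|\chi(l,y)-\chi(l',y')|\le C\,\frac{1+|l-l'|}L\qquad\text{if }|y-y'|\le C2^{-\min(l,l')}. \tag{4.11}$$
Indeed, if $\min(l,l')\le L/2$, one value is zero and the other is at most $4|l-l'|/L$. Otherwise the change in $y$ contributes at most $CL2^{-L/2}$.

**Lemma 4.4.** *Let $\theta$ have any law $\pi$, and let $\chi\pi$ be the law of $(\chi_\lambda\theta^a_\lambda)$. Observe*
$$z^1_\lambda=\theta^1_\lambda+\int\tilde\psi_\lambda\,dB_1,\qquad z^2_\lambda=\theta^2_\lambda+\int\psi_\lambda\,dB_2,\qquad\lambda\in\mathcal D_L, \tag{4.12}$$
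*where $B$ has covariance $\Sigma(x)$. The Bayes risk for $\sum\chi_\lambda\theta_\lambda^1\Psi_\lambda^{(m)}$ is at most $\mathcal B(\chi\pi,c_L^2\Sigma(x))$, where $c_L=1+C/L$. If only $z^1$ is observed, it is at most $\mathcal B(\chi\pi,c_L^2v(x))$.*

**Proof.** On $\mathbb L^2(\mathbb R)$, put
$$P_1=\sum_\lambda\chi_\lambda\langle\cdot,\tilde\psi_\lambda\rangle\Psi_\lambda,\qquad P_2=\sum_\lambda\chi_\lambda\langle\cdot,\psi_\lambda\rangle\psi_\lambda .$$
Clearly $\|P_2\|\le1$. Integration by parts and Parseval's identity give $\sum_{\lambda\in\mathbb Z^2}\langle\psi_{\lambda'},\tilde\psi_\lambda\rangle\langle\Psi_\lambda,\psi_{\lambda''}\rangle=\langle\psi_{\lambda'},\psi_{\lambda''}\rangle$. Therefore
$$\langle(P_1-P_2)\psi_{\lambda'},\psi_{\lambda''}\rangle=\sum_{\lambda\in\mathbb Z^2}\langle\psi_{\lambda'},\tilde\psi_\lambda\rangle\cdot(\chi_\lambda-\chi_{\lambda''})\langle\Psi_\lambda,\psi_{\lambda''}\rangle .$$
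The functions $\psi,\tilde\psi,\Psi$ are $\mathcal C^1$, compactly supported and of integral zero. An inner product between levels $l$ and $l'$ is thus $O(2^{-3|l-l'|/2})$, and vanishes unless the supports meet. Apply Schur's test with weights $2^{-l/2}$. The first matrix in the product is bounded, and by (4.11) the second has norm at most $C/L$. Hence $\|P_1-P_2\|\le C/L$.

Let $P=\operatorname{diag}(P_1,P_2)$. The operator $\operatorname{diag}(P_2,P_2)$ commutes with the constant matrix $\Sigma(x)$, so $\|\Sigma(x)^{-1/2}P\,\Sigma(x)^{1/2}\|\le c_L$. The statistic $\zeta_{\chi z}$ equals $\zeta_{\chi\theta}$ plus Gaussian noise with covariance operator $P\Sigma(x)P^*\le c_L^2\Sigma(x)$. Adding independent Gaussian noise produces the observation that defines $\mathcal B(\chi\pi,c_L^2\Sigma(x))$. The scalar case uses only $\|P_1\|\le c_L$. □

In the next lemma, if $s_2<s+m$ or $h$ has no smoothness constraint, we drop all second components and read $v$ for $\Sigma$.

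**Lemma 4.5.** *Assume (1.2), and let $g_n\in\mathcal G_n$ along a sequence of sample sizes. Along a subsequence, either $\|\hat t-t\|_{(p)}=o(\rho_J)$, or there are levels $i$ with $i-J$ constant and numbers $\epsilon_L\to0$ with the following property.*

*Fix a large $L$ and put $j=i-L$. Along a further subsequence, $\sqrt n\,2^{-j\sigma}\to\omega\in(0,\infty)$, and the empirical law over $b$ of*
$$\Big(b2^{-j},\ \big(\sqrt n\,2^{-j'm}d_{j',k}(t),\ \sqrt n\,d_{j',k}(h)\big)_{(j',k)\in[j,b]}\Big) \tag{4.13}$$
*converges weakly to $dx\,\pi_x(d\theta)$ for a field $\pi$. With $\pi'_x=c_L^{-1}\chi\pi_x$,*
$$\|\hat t-t\|_{(p)}\le c_L\rho_j\Big(\int_0^1\mathcal B(\pi'_x,\Sigma(x))dx\Big)^{1/p}+(\epsilon_L+o(1))\rho_J . \tag{4.14}$$

**Proof.** Let $i$ attain the maximum in (4.9). If $J-i\to\infty$ along a subsequence, (4.3) and (4.7) give the first alternative. Otherwise we may take $i-J$ constant. For fixed $L$, the Besov constraints bound the first moments of the laws (4.13), so these laws are tight.

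We may replace the coefficients in (4.13) by $(\theta^1,\mu_0\theta^2)$ without changing the limit. Indeed $\mu\to\mu_0$, and by (4.1) the mean absolute error due to cell averaging is at most a constant, depending on $L$, times
$$2^{J(s+m)}K^{-\min(s+m,1)}\ln K\to0 .$$

Apply the cutoff $\chi$ to every block $[j,b]$, with value zero on all other coefficients. Write $u=\operatorname{soft}_i(Z^1)-\theta^1$. By (4.3),
$$\|\tilde t_i+G_{i,\ell}-t\|_{(p)}\le\|\mathcal S((1-\chi)u)\|_{(p)}+\|\mathcal S(\chi u)+G_{i,\ell}\|_{(p)}+o(\rho_J).$$

*Upper bound for the first term.* Fix an integer $k$. At level $i+k$, with $|k|\le L/4$, the cutoff differs from one on a fraction at most $C/L+o(1)$ of the indices. Each coordinate of $u$ there has $\mathbb L^p$ norm at most $C(1+|k|)$. The contribution of this level, divided by $\rho_J$, therefore vanishes as $n\to\infty$ and then $L\to\infty$. By (4.7), these contributions are dominated by $C2^{-c|k|}$. So the first term is at most $(\epsilon_L+o(1))\rho_J$.

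*Upper bound for the second term.* For a rule $F_\ell$ of order $L$, the $p$th power of this term is
$$\rho_j^p\,2^{-j}\sum_b\mathbb E\Big\|\sum_\lambda\chi_\lambda u_{[j,b],\lambda}\Psi^{(m)}_\lambda+F_\ell(Z_{[j,b]},b2^{-j},\cdot)\Big\|_p^p . \tag{4.15}$$
Multiply second components by $\mu_0$ and choose $b$ uniformly. An entry of $S$ is the integral of $\nu\Gamma_I^{aa'}$ against the product of the two cell-averaged test functions. By Lemma 4.1, the covariance of the block containing $x$ therefore converges in $\mathbb L^1(dx)$ to that of (4.12).

Use (4.5), and approximate $\Sigma$ in $\mathbb L^1$ by continuous functions. This shows that $(b2^{-j},\theta_{[j,b]},Z_{[j,b]})$ converges in law to $(x,\theta,z)$, where $x$ is uniform, $\theta\sim\pi_x$, and $z$ is given by (4.12). The loss in (4.15) is continuous, and it is uniformly integrable by (4.4). Its expectation therefore converges.

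The listed rules are dense in $\mathbb L^p$ of the limiting law of $(z,x,y)$, where $y$ is uniform. Every estimator with finite risk differs from the cut-off thresholding estimator by an element of this space. The infimum over $\ell$ of the limiting expectations is thus the integral over $x$ of the Bayes risk in Lemma 4.4. Each fixed $\ell$ is eventually available in (4.9). Lemmas 4.4 and 2.2(i) now give (4.14). □

**Proof of Theorem 3.2.** Write $\mathcal V$ and $M^\circ$ for the function and the radius, or pair of radii, in the case considered. It suffices to argue along subsequences.

*Lower bound.* Suppose $\sqrt n\,2^{-J\sigma}\to\omega$, and fix $c<1$. Take a simple field $\pi$ and an integer $k$ that are feasible in the definition of $\mathcal V(c\,\omega M^\circ)$. We apply Lemma 4.3 with $\delta_\iota=2^{-J-k}$.

The perturbation of $t$ lies in finitely many levels near $J$. By the law of large numbers, its Besov norm converges in probability to $2^{k\sigma}\mathsf N_1(\pi)/\omega\le cM_1^\circ$. The part of the norm of $t_0$ at those levels tends to zero. Hence $t$ lies in its ball with probability tending to one. It remains to treat $h$.

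If $s_2=s+m$, the same argument applies to $h$, since $s_2+1/2=\sigma$.

If $s_2>s+m$, take $\zeta_2=0$, so that $h=h_0$. Lemma 2.2(ii) with $\beta=0$ gives the variance $v^*$.

If $s_2<s+m$, take $\zeta_2=\beta(x)\zeta_1$ for a step function $\beta$. This has integral zero because $\Psi$ does. We have $\|(h-h_0)^{(u)}\|_\infty=O(2^{J(u-s-m)})$ for $u=0,N$. The vanishing moments then give
$$2^{j/2}|d_j(h-h_0)|_\infty=O\big(2^{-J(s+m)}\min(1,2^{(J-j)N})\big),$$
so that
$$\|h-h_0\|_{s_2,q_2,r_2}=O\big(2^{J(s_2-s-m)}\big). \tag{4.16}$$
This tends to zero, so Lemma 4.3 applies. Now let $\beta$ converge almost everywhere to $\Sigma_{12}/\Sigma_{11}$. Then $v_\beta\to v$, and we pass to the limit by Lemma 2.2(ii)–(iii) and Fatou's lemma.

In each case, taking the supremum over $(k,\pi)$ and letting $c\uparrow1$ gives $\liminf\rho_J^{-p}R_n\ge\mathcal V(\omega M^\circ)$. By Theorem 3.1, $\mathcal V$ is finite. Lemma 2.2(iv) then yields
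$$R_n\ge(1-o(1))\,n^{-p/2}\mathcal V(\sqrt nM^\circ)\asymp\rho_J^p .$$

*Upper bound.* Apply Lemma 4.5 to densities that nearly maximize the risk of $\hat t$. Only the second alternative needs attention. Since $g_n\to g_0$, both $\varphi$ and $h$ converge in $\mathbb L^1$. Using integration by parts for $t$, every fixed wavelet coefficient of $t$ and $h$ converges to that of $t_0$ and $h_0$. The levels near $J$ can therefore use at most the radii $M_a^\circ+o(1)$.

By lower semicontinuity of moments, $\mathsf N_1(\pi)\le\omega M_1^\circ$. If $s_2=s+m$, likewise $\mathsf N_2(\pi)\le\omega M_2^\circ$. If $s_2>s+m$, the second components in (4.13) tend to zero in mean. Then $\theta^2=0$ under $\pi$, and Lemma 2.2(ii) replaces $\Sigma$ by $v^*$.

The field $\pi'$ satisfies the same constraints. By Lemma 2.2(iv),
$$\rho_j^p\int_0^1\mathcal B(\pi'_x,\Sigma(x))dx\le\rho_j^p\,\mathcal V(\omega M^\circ)\sim n^{-p/2}\mathcal V(\sqrt nM^\circ).$$
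Insert this in (4.14) and let $L\to\infty$.

The upper bound in the first case used no smoothness of $h$. The lower bound in the third case used only $h=h_0$. This proves the two supplementary assertions about these cases.

*Limits in the critical case.* The choice $\theta^2=0$ gives $\mathcal V_{v^*}(u_1)\le\mathcal V_\Sigma(u_1,u_2)$. Discarding the second observation gives $\mathcal V_\Sigma(u_1,u_2)\le\mathcal V_v(u_1)$. Continuity and monotonicity come from Lemma 2.2(iv).

Replace the constraint on $h$ by $\|h-h_0\|_{s_2,q_2,r_2}\le M'$. The proof above applies with $M_2^\circ=M'$. Choose sample sizes and integers $j$ with $\sqrt n\,2^{-j\sigma}M_1^\circ\to u_1$. Then
$$\rho_j^{-p}R_n\to\mathcal V_\Sigma(u_1,u_1M'/M_1^\circ).$$
By (4.16), each prior used in the first case is allowed once $M'$ is large. So the limit at infinity is $\mathcal V_v(u_1)$. If instead $M'\to0$ slowly enough with $n$, then $\rho_j^{-p}R_n\to\mathcal V_\Sigma(u_1,0+)$. The upper bound argument now has $\theta^2=0$, so this limit is at most $\mathcal V_{v^*}(u_1)$. □

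**Proof of Theorem 3.3.** We use the identities
$$q\vartheta\sigma=p(m+1/2),\qquad p-q\vartheta=2\alpha p,\qquad\alpha p+\gamma\vartheta=\gamma .$$

*Lower bound.* Fix $\Pi$ with $\mathcal E(\Pi)>0$, a number $c<1$ and a dyadic partition $(\Omega_\iota)$. Let $v_\iota$ be the average of $\bar v$ on $\Omega_\iota$. Let $\beta_\iota$ be the average there of $\Sigma_{12}/\Sigma_{11}$ if $s_2<s+m$, and zero otherwise. In Lemma 4.3, take for $\Pi_\iota$ the law of $\sqrt{v_\iota}\,(\zeta,\beta_\iota\zeta)$ with $\zeta\sim\Pi$. Define $\delta_\iota$ by
$$\big(\delta_\iota^{-\sigma}\sqrt{v_\iota/n}\big)^q\mathcal E(\Pi)=(cM_1^\circ)^q\,v_\iota^\gamma/\Upsilon,\qquad \Upsilon=\sum_\iota|\Omega_\iota|v_\iota^\gamma .$$

We claim that $[t-t_0]_{s,q}^q\to(cM_1^\circ)^q$ in probability. Since $\|t-t_0\|_\infty=O(2^{-Js})$, the steps $u>R2^{-J}$ contribute $O(R^{-sq})$. For fixed $R$, the other steps give averages of bounded, finitely dependent variables, identically distributed apart from $O(R)$ terms near the endpoints of each $\Omega_\iota$. The law of large numbers, followed by $R\to\infty$, proves the claim.

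Now split the integral defining $[t]_{s,q}^q$ at a small fixed $u$. The function $t_0$ contributes little below the split, and $t-t_0$ contributes $o(1)$ above it. Hence $[t]_{s,q}\le M_1$ with probability tending to one. The constraint on $h$ holds by (4.16), or because $h=h_0$. Lemmas 4.3 and 2.2 give
$$\liminf n^{\alpha p}R_n\ge\frac{(cM_1^\circ)^{q\vartheta}}{(\Upsilon\,\mathcal E(\Pi))^\vartheta}\sum_\iota v_\iota^\gamma\int_{\Omega_\iota}\mathcal B\big(\Pi,v_{\beta_\iota}(x)/v_\iota\big)dx .$$
As the partition is refined, $v_{\beta_\iota}(x)/v_\iota\to1$ almost everywhere. Apply lower semicontinuity and Fatou's lemma, take the supremum over $\Pi$, and let $c\uparrow1$. This gives the stated lower bound. Theorem 3.1 implies $\mathcal K<\infty$, and a two-point prior shows $\mathcal K>0$.

*Upper bound.* Apply Lemma 4.5, again in its second alternative. As in the previous proof, $\Sigma$ may be replaced by $\bar v$ in (4.14), and $\mathsf N_1(\pi)\le C\omega$ with $r_1=q$. We show that
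$$\int_0^1\mathcal E(\pi'_x)dx\le\omega^q(M_1^\circ+\epsilon'_L)^q,\qquad\epsilon'_L\to0 . \tag{4.17}$$

Put $\chi^*(l,y)=\sum_{b=1}^{2^j-2}\chi(l,y-b)$, which also satisfies (4.11). Let $t^\chi$ be obtained by multiplying $d_{j',k}(t)$ by $\chi_{j',k}=\chi^*(j'-j,k2^{j-j'})$. With $\chi_{u,x}=\chi^*(\log_2(1/u)-j,2^jx)$,
$$\Delta^{N_0}_ut^\chi(x)-\chi_{u,x}\Delta_u^{N_0}t(x)=\sum_{j',k}(\chi_{j',k}-\chi_{u,x})\,d_{j',k}(t)\,\Delta_u^{N_0}\psi_{j',k}(x).$$
Boundary wavelets contribute only when $\chi_{u,x}\ne0$. In that case $[x,x+N_0u]\subset[0,1]$, where they are smooth. By (4.11), $u^{-s}$ times the $\mathbb L^q(dx)$ norm of this sum is at most
$$\frac CL\sum_{j'}\big(1+|\log_2(2^{j'}u)|\big)\frac{\min(1,2^{j'}u)^{N_0}}{(2^{j'}u)^s}\ 2^{j'(s+1/2)}|d_{j'}(t)|_q .$$
Since $0<s<N_0$, Young's inequality bounds the $\mathbb L^q(du/u)$ norm of this expression by $C/L$.

The factor $\chi_{u,x}$ vanishes for $u>2^{-j}$. Moreover $t\to t_0$ in $\mathbb L^q$, because its coefficients converge and its Besov norm is bounded. By Fatou's lemma, the steps $u>2^{-j}$ contribute at least $[t_0]_{s,q}^q-o(1)$ to $[t]_{s,q}^q$. It follows that
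$$[t^\chi]_{s,q}\le M_1^\circ+C/L+o(1).$$

Rescale each block to $[0,1]$. Differences with step $u\le1/(N_0L)$ never involve two blocks. By weak convergence in (4.13), their contribution to $\int\mathcal E(\chi\pi_x)dx$ is at most $\omega^q(M_1^\circ+C/L)^q$. Only levels $l>L/2$ are present, so Lemma 2.1 bounds the contribution of larger steps by
$$CL^{sq}\Big(\sum_{l>L/2}2^{-ls}\,\mathsf N_1(\pi)\Big)^q\le C\omega^qL^{sq}2^{-Lsq/2}.$$
This proves (4.17).

By scaling, the definition of $\mathcal K$ gives $\mathcal B(\Pi,a)\le\mathcal K\,a^{\alpha p}\mathcal E(\Pi)^\vartheta$ for every $a>0$. This inequality extends to $\pi'_x$ by rounding the coefficients, since $\mathcal B$ is lower semicontinuous and $\mathcal E$ is continuous under their convergence in $\mathbb L^q$. Hölder's inequality and (4.17) yield
$$\rho_j^p\int_0^1\mathcal B(\pi'_x,\bar v(x))dx\le\mathcal K\,\|\bar v\|_\gamma^{\alpha p}\,(M_1^\circ+\epsilon_L')^{q\vartheta}\,\rho_j^p\,\omega^{q\vartheta}.$$
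Finally, $\rho_j^p\omega^{q\vartheta}\sim n^{-\alpha p}$. Insert this in (4.14) and let $L\to\infty$. □

## References

Chaubey, Y.P., Chesneau, C. and Navarro, F. (2017). Linear wavelet estimation of the derivatives of a regression function based on biased data. CREST, *Série des Documents de Travail*, 2017-70.

Chesneau, C. and Shirazi, E. (2014). Nonparametric wavelet regression based on biased data. *Communications in Statistics – Theory and Methods*, **43**, 2642–2658.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, **1**, 54–81.

Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Applied and Computational Harmonic Analysis*, **2**, 101–126.

Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, **26**, 879–921.

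Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Annals of Statistics*, **24**, 1126–1144.

Efromovich, S. (2004). Density estimation for biased data. *Annals of Statistics*, **32**, 1137–1161.

Guerre, E. and Tsybakov, A.B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probability Theory and Related Fields*, **112**, 33–51.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. Lecture Notes in Statistics 129, Springer.

Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and its Applications*, **38**, 737–743.

Kou, J. and Chesneau, C. (2022). Wavelet estimation of regression derivatives for biased and negatively associated data. *REVSTAT*, **20**, 353–371.

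Lepski, O.V. (1991). Asymptotically minimax adaptive estimation I. *Theory of Probability and its Applications*, **36**, 682–697.

Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. *Annals of the Institute of Statistical Mathematics*, **3**, 99–107.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120–133.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium*, 131–148.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, **8**, 273–303.

Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

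von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, **36**, 299–303.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Annals of Statistics*, **33**, 54–100.
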